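# SATURATION OF VARIABLE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

The smallest $L^p$ error is studied for density estimates which give each observation its own bandwidth. The kernel is nonnegative, radially decreasing and light-tailed. A bandwidth may depend arbitrarily on its own observation and on the true density, but only in a stable way on the other observations. With scalar bandwidths in dimension $d>2p$, no density can be estimated faster than $n^{-2/(d+4)}$. With bandwidth matrices, in any dimension, this exponent cannot be improved for a density having all moments. For $1\le p\le2$ the exact order is found for smooth positive densities with exponential or algebraic tails, a finite mean being assumed for matrices and for $d=1$.

*AMS subject classification.* Primary 62G07; secondary 62G20.

*Key words and phrases.* Density estimation, variable kernel, saturation, square root law, superharmonic functions.

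**1. Introduction.** Davis (1975) contrasted nonnegative kernels, whose bias is saturated at the second order, with the Fourier integral estimate, which profits from any amount of smoothness but takes negative values. A well-known attempt to escape saturation with a true density is to vary the bandwidth from one observation to another. How small the integrated error can then be made seems not to have been determined, even for the normal density.

This paper answers the question for the kernels and the stable bandwidth rules of Section 2. These rules include every bandwidth function chosen with knowledge of the density. For scalar bandwidths, saturation persists at every density when $d>2p$: from dimension three for the $L^1$ error, and from dimension five for the mean integrated square error (MISE). In lower dimensions, or with bandwidth matrices, the possible gain is limited by the tails. On the line the best MISE has exact order $n^{-4/5}(\log n)^{-3/10}$ for the normal density, and $n^{-(4\nu+2)/(5\nu+1)}$ for Student's density with $\nu>1$ degrees of freedom. For $d\ge5$ and the regular densities of Section 4, the limiting constant for the best nonrandom scalar bandwidth function is also found.

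**2. Variable kernel estimates.** Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Throughout, $K$ is a bounded probability density which is a nonincreasing function of $|z|$ and decreases faster than every power. The normal, Epanechnikov, Picard and moving average kernels qualify. For a positive definite matrix $H$ put $K_H(x)=K(H^{-1}x)/\det H$. A variable kernel estimate (Breiman, Meisel and Purcell (1977)) is

$$f_n(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i).$$

The bandwidths are *scalar* if $H_i=h_iI$. They may depend on $n$, on $f$, on the sample and on independent auxiliary data. The bias is $b=f-Ef_n$.

A rule is *stable* with constant $D$ if for $j\ne i$ there are positive definite matrices $H_{ij}$, computed without $X_j$, such that

$$E\Big(\sum_{j\ne i}D_{ij}\Big)^2\le D^2\quad\text{for every } i,\qquad D_{ij}=\|H_i^{-1}H_{ij}-I\|.$$

Two important examples are the following.

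| Rule | $D$ |
|---|---|
| $H_i=H(X_i)$, where $H$ is any measurable function determined by $n$, $f$ and auxiliary data | $0$ |
| $h_i=\Psi\big(\sum_jK_0(X_i-X_j)\big)$, with a pilot estimate from the same sample | $2^{\alpha+1}$ |

In the second line $0\le K_0\le K_0(0)$, $K_0(0)>0$ and $|\log\Psi(s)-\log\Psi(t)|\le\alpha|\log s-\log t|$. Both $K_0$ and $\Psi$ may change with $n$, and power laws are included, clipped or not. To check stability, let $t_j\le\frac12$ be the share of the $j$th term in the pilot sum. Omitting that term gives $D_{ij}\le(1-t_j)^{-\alpha}-1\le2^{\alpha+1}t_j$. No claim is made about rules which are not stable.

Fix $D\ge0$ and $1\le p\le\infty$, let $1/p+1/q=1$, and put

$$R_n=\inf E\|f_n-f\|_p .$$

The norm is over all of $\mathbb R^d$. The infimum is over stable rules with constant $D$, with either scalar or matrix bandwidths. Put $\kappa=d$ in the scalar case and $\kappa=1$ in the matrix case, and define

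$$\gamma=2-\kappa+\frac dq,\qquad
\Gamma(L)=\begin{cases}L^\gamma&\text{if }\gamma>0,\\ (\log L)^{1/q}&\text{if }\gamma=0,\ p>1,\\ \log L&\text{if }\gamma=0,\ p=1,\\ 1&\text{if }\gamma<0.\end{cases}$$

Thus $\gamma=2-d/p$ for scalars, and $\gamma\ge1$ for matrices. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $Z$ have density $K$, and put $k_j=EZ_1^{2j}/(2j)!$. The letters $c,C$ denote positive constants which do not depend on $n$ or on the rule.

Abramson (1982) found that the square root law $h\propto f^{-1/2}$ cancels the second order term in the local expansion of the bias. Terrell and Scott (1992) showed that distant observations can spoil this cancellation, and Hall (1992) and Hall, Hu and Marron (1995) studied the effect of the tails. These results concern that particular law and its modifications. Sain and Scott (1996) optimized the bandwidth function numerically. For a single bandwidth on the line, Devroye and Penrod (1984) proved an $L^1$ lower bound of order $n^{-2/5}$ valid for all densities. Bandwidths which vary with the point of estimation give a different estimate; see Devroye and Lugosi (2000).

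**3. Lower bounds for arbitrary densities.** Consider a stable rule with error $R=E\|f_n-f\|_p$, and for $a\ge2$ put

$$\sigma_a^2=\frac1n\sum_iE\big[1\{|X_i|\le a\}\min(\|H_i\|^2,1)\big].$$

It will be shown that a small error forces $\sigma_a$ to be small, and that a small $\sigma_a$ forces a large random error.

*The first step* is the inequality

$$\sigma_a^2\le C_a\big\{\Gamma(L)R+L^{2-\kappa}P(|X_1|>L)\big\},\qquad L\ge a. \tag{3.1}$$

Its test functions come from the recurrence theory of random walks. An isotropic walk is transient in three dimensions, while an anisotropic walk without drift need not be (Georgiou, Menshikov, Mijatović and Wade (2016)). Put

$$T(t)=\int_t^{8L}u^{1-\kappa}\,du,\qquad \Phi(x)=T(\langle x\rangle),\qquad\varphi=\max(\Phi,0).$$

Direct integration gives $\|\varphi\|_q\le C\Gamma(L)$. If $\kappa=1$, the Hessian of $\Phi$ is at most $-\langle x\rangle^{-3}I$. If $\kappa=d$, then $\Delta\Phi=-d\langle x\rangle^{-d-2}$.

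For $\kappa=1$, let $M\varphi(y)$ be the average of $\varphi$ at two points $y\pm z$ with $|z|=r$. For $\kappa=d\ge2$, let it be the average over the sphere with center $y$ and radius $r$. The claim is that, for every $r$,

$$\varphi(y)-M\varphi(y)\ge\begin{cases}c_a\min(r^2,1)&\text{if }|y|\le a,\\0&\text{if }|y|\le L,\\-CL^{2-\kappa}&\text{if }|y|>L.\end{cases} \tag{3.2}$$

If $|y|\le L$ and $r\le6L$, then $\varphi=\Phi$ on the ball of radius $r$ about $y$. By concavity or superharmonicity, the difference is nonnegative and nondecreasing in $r$. It is at least $c_ar^2$ when $|y|\le a$ and $r\le1$.

For the remaining cases let first $\kappa=1$. The third line follows from $0\le\varphi\le8L$. If $|y|\le L$ and $r>6L$, one of the points $y\pm z$ has norm above $6L$. Hence $M\varphi(y)\le5L$, while $\varphi(y)\ge6L$.

Now let $\kappa=d\ge2$ and $t=\max(|y|,r)$. By Newton's theorem the spherical average of $T(|x|)$ is $T(t)$. Since $|x|\le2t$ on the sphere,

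$$M\varphi(y)\le T(t)+\max(-T(2t),0)=\int_t^{\max(8L,2t)}u^{1-d}\,du .$$

The right side is nonincreasing in $t$. It is therefore at most $T(L)=CL^{2-d}$ if $|y|>L$. If $|y|\le L$ and $r>6L$, it is at most $T(4L)$, and $\varphi(y)-T(4L)\ge\int_{\langle y\rangle}^{2\langle y\rangle}u^{1-d}du$. This proves (3.2).

Convolution with $K_H$ is a mixture of the averages $M$, with $r=|HZ|$, and $E\min(|HZ|^2,1)\ge c\min(\|H\|^2,1)$. Also

$$\|\varphi\|_qR\ge\int\varphi b=\frac1n\sum_iE\big[\varphi(X_i)-(K_{H_i}*\varphi)(X_i)\big].$$

Inserting (3.2) gives (3.1).

*The second step* is that there are $a,\eta,s_0,c>0$, depending on $f,K,D,p$, for which

$$n^{-1/d}\le s\le s_0\ \text{ and }\ \sigma_a^2\le\eta s^2\quad\text{imply}\quad R\ge c(ns^d)^{-1/2}. \tag{3.3}$$

The argument bounds the covariance between the estimate and the local counts, a quantity familiar from the theory of degrees of freedom (Efron (2004)).

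Let $\eta\le\frac14$, to be fixed below. Choose $a\ge2$ so that $S=\{y:|y|\le a,\ f(y)\le a\}$ has probability at least $1-\eta$. In this step $C$ depends only on $K$ and $d$. Assume the hypothesis of (3.3) with $s\le1$, and put $\ell=ns^d\ge1$ and $m_i=\min(\|H_i\|/s,1)$. Then $\sum_iEm_i^2\le2n\eta$. Define

$$\psi_x(y)=\min\{1,(2-|y-x|/s)_+\},\qquad Y(x)=n\int\psi_x(f_n-f).$$

By Fubini's theorem and Hölder's inequality,

$$\int_{|x|\le a+1}E|Y(x)|\,dx\le C_a\ell R. \tag{3.4}$$

Let $Y_j$ be obtained from $Y$ by deleting the $j$th kernel and replacing each other $H_i$ by $H_{ij}$. It is independent of $X_j$. The deleted term $w_j(x)=(K_{H_j}*\psi_x)(X_j)$ lies in $[0,1]$ and has integral $Cs^d$. It is at least $1-Cm_j$ when $|X_j-x|\le s$.

The replacement changes the $i$th term by at most $CD_{ij}\|H_i\|/s$, since $\psi_x$ has Lipschitz constant $1/s$. It also changes it by at most $CD_{ij}$. Indeed $K$ is a mixture of uniform densities on centered balls, so the total variation distance between the laws of $Z$ and $H_i^{-1}H_{ij}Z$ is at most $CD_{ij}$. Hence, by the Cauchy–Schwarz inequality,

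$$|Y-Y_j-w_j|\le\rho_j:=C\sum_{i\ne j}D_{ij}m_i,\qquad\sum_jE\rho_j\le CDn\sqrt\eta. \tag{3.5}$$

Let $F$ and $F_j$ be $Y$ and $Y_j$ truncated at $\pm2\sqrt\ell$. Put

$$\xi_j(x)=1\{X_j\in S,\ |X_j-x|\le s\},\qquad\pi=E\xi_j,\qquad Q=\sum_j\xi_j .$$

These functions vanish for $|x|>a+1$, and $\pi\le avs^d$, where $v$ is the volume of the unit ball. By independence,

$$\Lambda:=\int E[F(Q-n\pi)]\,dx=\sum_j\int E[(F-F_j)(\xi_j-\pi)]\,dx .$$

Since $F^2\le2\sqrt\ell\,|Y|$ and $\int\operatorname{Var}Q\le v\ell$, the first expression and (3.4) give $\Lambda\le C_a\ell(R\sqrt\ell)^{1/2}$.

For the second expression, truncation is monotone and has Lipschitz constant one, so

$$(F-F_j)(\xi_j-\pi)\ge\xi_jw_j1\{|Y|\le\sqrt\ell\}-\rho_j(\xi_j+\pi)-w_j\pi .$$

Here $\int\xi_j=vs^d1\{X_j\in S\}$ and $\int\pi\le vs^d$. Moreover $EQ^2\le C_a\ell^2$, so (3.4) and Markov's inequality give

$$\int E\big[Q1\{|Y|>\sqrt\ell\}\big]dx\le C_a\ell(R\sqrt\ell)^{1/2}.$$

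Summing over $j$, using (3.5), and comparing the two bounds for $\Lambda/\ell$ yields

$$v(1-\eta)\le C(1+D)\sqrt\eta+C_as^d+C_a(R\sqrt\ell)^{1/2}.$$

Choose $\eta$ so that the first term on the right is at most $v/4$. This fixes $a$. Choose $s_0$ so that the second is at most $v/4$. Then $R\sqrt\ell\ge c$, which is (3.3).

Combining (3.1) and (3.3) gives:

THEOREM 3.1. *For every density $f$, every $D$ and every $1\le p\le\infty$ there are $c,s_0,L_0>0$ such that*

$$R_n\ge c\min\{s^2/\Gamma(L),\ (ns^d)^{-1/2}\}$$

*whenever $n^{-1/d}\le s\le s_0$, $L\ge L_0$ and $L^{2-\kappa}P(|X_1|>L)\le cs^2$.*

Take $s=n^{-1/(d+4)}$. If $\gamma<0$, then $\kappa\ge3$ and $L$ may tend to infinity. If $f$ has bounded support, $L$ may be fixed. If $f$ has all moments, $L$ may be an arbitrarily small power of $n$. Thus:

THEOREM 3.2. (*Saturation theorem for stable rules.*)

(i) *If the bandwidths are scalar and $d>2p$, then for every density*

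$$\liminf_{n\to\infty}n^{2/(d+4)}R_n>0 .$$

(ii) *The same holds for all $d$ and $p$, with matrices allowed, if $f$ has bounded support.*

(iii) *If all moments of $f$ are finite, then $R_n\ge n^{-2/(d+4)-o(1)}$ for all $d$ and $p$, with matrices allowed.*

**4. Rate of convergence for the best bandwidths.** In this section $1\le p\le2$. A smooth function $g$ is a *symbol of order $t$* if $|\partial^\alpha g|\le C_\alpha\langle x\rangle^{t-|\alpha|}$ for all $\alpha$. Three classes of densities will be used.

- $f$ is *regular* if it is positive and is a symbol of order $-d-\nu$ for some $\nu>0$.
- $f$ has *algebraic tails of degree $\nu$* if in addition $f\ge c\langle x\rangle^{-d-\nu}$. Student's densities are examples.
- $f$ has *exponential tails of degree $r>0$* if it is regular for every $\nu$ and $e^{-C\langle x\rangle^r}\le f\le Ce^{-c\langle x\rangle^r}$. Finite normal mixtures and the logistic density are examples.

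Theorem 3.1 will be matched by nonrandom bandwidth functions $H_i=V(X_i)^{1/2}$. For these $Ef_n=S_Vf$, where

$$S_Vg(x)=\int K_{V(y)^{1/2}}(x-y)g(y)\,dy .$$

*Expansion of the bias.* The following is a norm version of the expansion of Hall (1990). For a matrix field write $\operatorname{div}^2U=\sum\partial_k\partial_lU_{kl}$. With repeated indices summed, define

$$P_j(V,g)=k_j\,\partial_{i_1}\cdots\partial_{i_{2j-2}}\big(g\,V_{i_1i_2}\cdots V_{i_{2j-3}i_{2j-2}}\,V\big).$$

This symmetric matrix is scalar when $V$ is scalar, and $P_1=k_1gV$.

Fix $N\ge2$ and let $B\ge1$. Suppose $g$ is supported in $|x|\le B$. Suppose that, within distance $1/B$ of that support, $V\ge I/B$ and the derivatives of $g$ and $V$ of orders $0,\dots,2N+1$ are bounded by $B$. Then for $0<\delta\le1$,

$$\Big\|S_{\delta^2V}g-g-\operatorname{div}^2\sum_{j=1}^{N-1}P_j(\delta^2V,g)\Big\|_p\le CB^C\delta^{2N}, \tag{4.1}$$

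where $C$ depends only on $N,K,d$.

To see this, join $V$ to the identity by a cutoff. After replacing $B$ by $CB^C$, the same bounds hold for $H=V^{1/2}$ on all of $\mathbb R^d$. For $|w|\le c/B$ the map $y\mapsto y+H(y)w$ has derivative within $\frac12$ of the identity and is a diffeomorphism. It carries $g(y)dy$ to a measure whose density $g_w$ is supported in $|x|\le B+1$. By the implicit function theorem, the derivatives of $g_w$ in $w$ up to order $2N$ are bounded by $CB^C$. Integration against a test function shows that its Taylor term of degree $k$ is

$$\frac{(-1)^k}{k!}\partial_{i_1}\cdots\partial_{i_k}\big(g\,(Hw)_{i_1}\cdots(Hw)_{i_k}\big).$$

Put $w=\delta z$ and integrate against $K(z)$ over $|z|\le c/(B\delta)$. Extending the integrals of the terms with $k<2N$ to all $z$ costs $CB^C\delta^{2N}$. The odd terms then vanish. The even terms are those in (4.1), because $E(\xi\cdot HZ)^{2j}=(2j)!\,k_j(\xi\cdot V\xi)^j$. Finally, by Minkowski's inequality, the omitted part of $S_{\delta^2V}g$ has norm at most

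$$\|g\|_1(B/\delta)^d\,\big\|K1\{|z|>c/(B\delta)\}\big\|_p\le CB^C\delta^{2N}.$$

This proves (4.1).

Let $\chi_i(x)=\chi(2^{-i}\langle x\rangle)$, $i\ge0$, be a smooth nonnegative partition of unity, with $\chi$ supported in $[\frac12,2]$. Let $f$ be regular. Suppose that on $2^{i-2}\le\langle x\rangle\le2^{i+2}$,

$$V\ge B^{-1}\delta^24^iI,\qquad|\partial^\alpha V|\le B\delta^22^{i(2-|\alpha|)}\quad(|\alpha|\le2N+1).$$

Rescaling (4.1) by $2^i$ gives

$$\Big\|S_V(\chi_if)-\chi_if-\operatorname{div}^2\sum_{j=1}^{N-1}P_j(V,\chi_if)\Big\|_p\le CB^C\delta^{2N}2^{-i(\nu+d/q)}. \tag{4.2}$$

*The random error.* Suppose that $t_i^2\langle x\rangle^2I\le V\le C\langle x\rangle^2I$ on the shell $2^i\le\langle x\rangle<2^{i+1}$. Let $e_i$ be the centered contribution to $f_n$ of the observations in this shell. Hölder's inequality gives

$$\|e_i\|_p\le C2^{id(1/p-1/2)}\|\langle2^{-i}x\rangle^de_i\|_2 .$$

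The shell has probability at most $C2^{-i\nu}$, so the last norm has mean square at most $Cn^{-1}2^{-i\nu}(2^it_i)^{-d}$. Therefore

$$\big(E\|f_n-Ef_n\|_p^2\big)^{1/2}\le C\sum_i2^{-i\nu/2}(nt_i^d)^{-1/2}. \tag{4.3}$$

*A matrix square root law.* The leading term of the bias vanishes when $\operatorname{div}^2(fV)=0$. For $0<\theta<1$ and $L\ge4$ there is a field $A$ which, on $\langle x\rangle\le L$ and uniformly in $L$, is a symbol of order $\kappa-d$ with

$$\operatorname{div}^2A=0,\qquad A\ge c\langle x\rangle^{\kappa-d}\big\{\langle x\rangle^{-\theta}+(\langle x\rangle/L)^\theta\big\}I. \tag{4.4}$$

If $\kappa=d$, take $A=I$, which corresponds to Abramson's law. If $\kappa=1<d$, put

$$A_s=\langle x\rangle^{-s}\Big[I-\frac s{d-1}\,\frac{|x|^2I-xx^{\mathsf T}}{\langle x\rangle^2}\Big].$$

Differentiation shows that each row has divergence zero. With $t=|x|^2/\langle x\rangle^2$, the radial eigenvalue is $\langle x\rangle^{-s}$ and the others are $\langle x\rangle^{-s}(1-st/(d-1))$. Take

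$$A=\big(A_{d-1}-\tfrac12A_{d-1+\theta}\big)+L^{-\theta}A_{d-1-\theta}.$$

The first part has radial eigenvalue at least $\frac12\langle x\rangle^{1-d}$, and other eigenvalues at least $\frac12\langle x\rangle^{1-d}\{1-t+\langle x\rangle^{-\theta}\theta t/(d-1)\}$. Also $A_{d-1-\theta}\ge\theta(d-1)^{-1}\langle x\rangle^{1-d+\theta}I$. Hence (4.4) holds.

*Cases in which the exponent does not change.* Let $\zeta\ge0$ be smooth, equal to one on $(-\infty,\frac12]$ and to zero on $[1,\infty)$. With $\theta=\frac12$, put

$$U=\begin{cases}\zeta(\langle x\rangle/L)A&\text{if }\gamma>0,\\ \zeta(\log\langle x\rangle/\log L)I&\text{if }\gamma=0,\\0&\text{if }\gamma<0.\end{cases}$$

Then $\|\operatorname{div}^2U\|_p\le C/\Gamma(L)$. Indeed, for $\gamma>0$ the function $\operatorname{div}^2U$ is $O(L^{\kappa-d-2})$ and is supported in $\langle x\rangle\le L$. For $\gamma=0$ it is $O(\langle x\rangle^{-2}/\log L)$ on that set, which suffices when $p>1$. When $p=1$ and $d=2$, the identity $\Delta\log\langle x\rangle=2\langle x\rangle^{-4}$ improves this to $O(\langle x\rangle^{-4}/\log L+\langle x\rangle^{-2}/\log^2L)$.

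Suppose that $f$ has exponential tails, or that $\gamma=0$ and $f$ has algebraic tails. For a small $\tau>0$ choose $L\asymp(\log n)^{1/r}$ or $L=n^{\tau/(d+\nu)}$, respectively, so that $f\ge cn^{-\tau}$ on $\langle x\rangle\le L$. If $\gamma<0$, let $f$ be any regular density and take $L=4$. In each case $\Gamma=\Gamma(L)$ is at most a power of $\log n$. Put

$$V=\varepsilon\big(U/f+\eta\langle x\rangle^2I\big),\qquad\eta=1/\Gamma,\qquad\varepsilon=(\Gamma^2/n)^{2/(d+4)}.$$

Take $N=2$. Apply (4.1) to $g=f\sum_{2^i\le4L}\chi_i$, with $\delta^2=\varepsilon$ and $B\le Cn^{C\tau}$. Apply (4.2) to the other shells, with $\delta^2=\varepsilon\eta$ and $B=C$. The result is

$$\big\|b+k_1\varepsilon\operatorname{div}^2\big(U+\eta f\langle x\rangle^2I\big)\big\|_p\le Cn^{C\tau}\varepsilon^2. \tag{4.5}$$

For small $\tau$, then, $\|b\|_p\le C\varepsilon/\Gamma$.

Next, $\varepsilon\eta\langle x\rangle^2I\le V\le C\langle x\rangle^2I$ everywhere, and $V\ge c\varepsilon\langle x\rangle^2I$ on $\langle x\rangle\le\sqrt L$. By (4.3) the random error is at most

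$$C(n\varepsilon^{d/2})^{-1/2}\big(1+\Gamma^{d/4}L^{-\nu/4}\big).$$

The last factor is bounded, since either $\nu$ is arbitrary or $\Gamma\le\log L$. Also $(n\varepsilon^{d/2})^{-1/2}=\varepsilon/\Gamma$.

The matching lower bound is Theorem 3.1 with $s^2=\varepsilon$. There $L$ is taken to be a large multiple of $(\log n)^{1/r}$ for exponential tails, and a large power of $n$ otherwise. This changes $\Gamma$ only by a bounded factor, and the theorem follows:

THEOREM 4.1. *Let $1\le p\le2$ and $D\ge0$. Then*

$$R_n\asymp n^{-2/(d+4)}\,\Gamma_n^{-d/(d+4)}$$

*in each of the following cases:*

(i) *$\gamma<0$, $f$ is regular, and $\Gamma_n=1$;*

(ii) *$f$ has exponential tails of degree $r$, and $\Gamma_n=\Gamma((\log n)^{1/r})$;*

(iii) *$\gamma=0$, $f$ has algebraic tails, and $\Gamma_n=\Gamma(n)$.*

*Cases in which the exponent changes.* Let $f$ have algebraic tails, and suppose $\gamma>0$ and $\mu=\nu+\kappa-2>0$. For small $\varepsilon$ put

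$$L=\varepsilon^{-1/\mu},\qquad\delta(x)^2=\varepsilon\langle x\rangle^\mu=(\langle x\rangle/L)^\mu .$$

Fix $N\ge2$ with $\mu N/2>\nu+d/q$. Fix $\theta<\min(1,\mu)$, small in terms of $N$ and $\mu$.

Successive terms of the bias will be cancelled; for the local form of this idea see Jones, McKay and Hu (1994). Write $V=\varepsilon W/f$, where $W=\sum_{k=0}^{N-2}\varepsilon^kW_k$ and $W_0=A$. Then

$$\sum_{j=1}^{N-1}P_j(V,f)=\varepsilon\Big[k_1W+\sum_{j=2}^{N-1}\varepsilon^{j-1}P_j(W/f,f)\Big].$$

Regard the bracket as a polynomial in $\varepsilon$, with $A$ held fixed. For $1\le k\le N-2$, its $k$th coefficient is $k_1W_k$ plus an expression in $W_0,\dots,W_{k-1}$. Choose $W_k$ to make it zero. Each $W_k$ is symmetric, and is scalar if $A=I$.

Since $1/f$ is a symbol of order $d+\nu$, induction shows that $W_k$ and the $k$th coefficient are symbols of order $\kappa-d+k\mu$, uniformly on $\langle x\rangle\le L$. Together with $\operatorname{div}^2A=0$ this gives, on that set,

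$$\Big|\operatorname{div}^2\sum_{j=1}^{N-1}P_j(V,f)\Big|\le Cf\delta^{2N},\qquad\|W-A\|\le C\langle x\rangle^{\kappa-d}\delta^2. \tag{4.6}$$

By (4.4) and $\theta<\mu$, there is $c_0\in(0,1)$ with $W\ge A/2$ on $\langle x\rangle\le c_0L$. Use $V=\varepsilon W/f$ there and $V=\langle x\rangle^2I$ elsewhere. Then $c\varepsilon\langle x\rangle^2I\le V\le C\langle x\rangle^2I$, so by (4.3) the random error is at most $C(n\varepsilon^{d/2})^{-1/2}$.

Let $i_0$ be the largest integer with $2^{i_0+2}\le c_0L$. The bias has three parts.

First, for $i>i_0$ the matrix $V$ is comparable to $4^iI$ on the support of $\chi_i$. Minkowski's inequality gives $\|S_V(\chi_if)-\chi_if\|_p\le C2^{-i(\nu+d/q)}$.

Second, for $i\le i_0$ formula (4.2) applies with $\delta_i^2=(2^i/L)^\mu$ and $B=C\delta_i^{-2\theta/\mu}$. Since $\theta$ is small, its remainder is at most $C\delta_i^N2^{-i(\nu+d/q)}$.

Third, the expansion terms for $i\le i_0$ add up to $\operatorname{div}^2\sum_jP_j(V,f\sum_{i\le i_0}\chi_i)$. This is $O(f\delta^{2N})$ on $\langle x\rangle\le2^{i_0}$ by (4.6). It is $O(f)$ on the next shell and vanishes beyond it.

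By the choice of $N$, each part has total norm $O(L^{-\nu-d/q})$. Thus $\|b\|_p\le C\varepsilon^{m/2}$, where $m=2(\nu+d/q)/\mu=2+2\gamma/\mu$. Take $\varepsilon=n^{-2/(2m+d)}$. For the lower bound apply Theorem 3.1 with $s^2=\varepsilon$ and a large multiple of $L$, noting that $L^{2-\kappa}P(|X_1|>L)\le CL^{-\mu}$. This proves:

THEOREM 4.2. *Let $1\le p\le2$, $D\ge0$ and $\gamma>0$. If $f$ has algebraic tails of degree $\nu>\max(0,2-\kappa)$, then*

$$R_n\asymp n^{-m/(2m+d)},\qquad m=\frac{2(\nu+d/q)}{\nu+\kappa-2}.$$

The best estimate therefore behaves like one with a kernel of order $m$, and this order is set by the tails. The upper bounds in Theorems 4.1 and 4.2 were proved for the root mean square of $\|f_n-f\|_p$. For $p=2$, the smallest MISE consequently has the order of $R_n^2$.

**5. The limiting constant in five or more dimensions.** Let $d\ge5$, let $f$ be regular, and consider nonrandom scalar bandwidth functions $h$. With $\beta=\int K^2$,

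$$\operatorname{MISE}(h)=\|b\|_2^2+\frac\beta n\int fh^{-d}-\frac1n\|Ef_n\|_2^2. \tag{5.1}$$

Let $G=(-\Delta)^{-1}$ be the Newtonian potential. By the Hardy–Littlewood–Sobolev inequality, $G$ and $\nabla G$ are bounded from $L^2$ to $L^{2d/(d-4)}$ and $L^{2d/(d-2)}$, respectively (Stein (1970), Chapter V). For $u=Gw$ with $w\in L^2$ define

$$J(u)=k_1^2\|\Delta u\|_2^2+\beta\int f^{1+d/2}u^{-d/2},$$

with $J=\infty$ unless $u>0$ almost everywhere. As a function of $w$, $J$ is strictly convex, coercive and, by Fatou's lemma, lower semicontinuous. It is finite at $u=f\langle x\rangle^2$. It therefore has a unique minimizer $u_*=Gw$. Put $h_*=(u_*/f)^{1/2}$.

Replacing $w$ by its positive part does not increase $J$. Hence $w\ge0$ and $u_*\ge c\langle x\rangle^{2-d}$, so $h_*^{-d-2}$ is bounded and integrable. The potential of a test function is $O(u_*)$, so $w$ may be varied in both directions by test functions. It may also be varied by multiples of itself. These variations give

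$$w=\frac{d\beta}{4k_1^2}\,G\big(h_*^{-d-2}\big),\qquad2k_1^2\|w\|_2^2=\frac{d\beta}2\int fh_*^{-d}. \tag{5.2}$$

In particular $w$ is superharmonic. So $\omega(y,h)=w(y)-(K_{hI}*w)(y)$ is nonnegative and nondecreasing in $h$. At every Lebesgue point of the bounded function $\Delta w$, the ratio $\omega(y,h)/h^2$ tends to $-k_1\Delta w(y)$ as $h\to0$.

Put $\varepsilon=n^{-2/(d+4)}$. It suffices to consider $h$ with $\operatorname{MISE}(h)\le1$, and then the last term of (5.1) is $O(1/n)=o(\varepsilon^2)$. Now

$$\|b\|_2^2\ge2k_1\varepsilon\int wb-k_1^2\varepsilon^2\|w\|_2^2,\qquad\int wb=\int f(y)\,\omega(y,h(y))\,dy .$$

Hence, uniformly in $h$,

$$\varepsilon^{-2}\operatorname{MISE}(h)\ge\int f(y)\inf_{t>0}\Big\{\frac{2k_1}\varepsilon\,\omega(y,t\sqrt\varepsilon)+\beta t^{-d}\Big\}dy-k_1^2\|w\|_2^2-o(1).$$

For almost every $y$, the first term in braces is nondecreasing in $t$ and tends to $\frac12d\beta h_*^{-d-2}t^2$. The infimum therefore tends to $(1+d/2)\beta h_*^{-d}$. By Fatou's lemma and (5.2), the lower limit of the right side is at least $J(u_*)$.

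For the converse, cut off and mollify $u_*$. By the Sobolev bounds above, this gives smooth compactly supported $U_k\ge0$ with $\Delta U_k\to\Delta u_*$ in $L^2$ and $U_k\to u_*$ almost everywhere. Put $u=U_k+\eta f\langle x\rangle^2$. By dominated convergence, $J(u)\to J(u_*)$ as first $k\to\infty$ and then $\eta\to0$.

For fixed $k$ and $\eta$ take $h^2=\varepsilon u/f$. The proof of (4.5), now with $B$ bounded, gives $\|b+k_1\varepsilon\Delta u\|_2=O(\varepsilon^2)$. By (5.1), $\varepsilon^{-2}\operatorname{MISE}(h)\to J(u)$. This proves:

THEOREM 5.1. *Let $d\ge5$ and let $f$ be regular. With the infimum over all nonrandom measurable scalar bandwidth functions,*

$$\lim_{n\to\infty}n^{4/(d+4)}\inf_h\operatorname{MISE}(h)=\min J .$$

*The unique minimizer $u_*=fh_*^2$ satisfies, in the sense of distributions,*

$$\Delta^2\big(fh_*^2\big)=\frac{d\beta}{4k_1^2}\,h_*^{-d-2}.$$

This equation takes the place of the square root law, under which $fh^2$ is constant.

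**6. Comparison of the mean integrated square errors.** For a regular density the best single bandwidth gives MISE of order $n^{-4/(d+4)}$. On the line, the Fourier integral estimate with cutoff $\lambda$ has MISE at most $\lambda/(\pi n)+(2\pi)^{-1}\int_{|t|>\lambda}|\Phi_f|^2$, where $\Phi_f$ is the characteristic function. The examples place the best stable variable kernel estimate between the two.

EXAMPLES.

(i) Let $f$ be normal on the line. The best MISE has order $n^{-4/5}(\log n)^{-3/10}$, and the best $L^1$ error has order $n^{-2/5}(\log n)^{-1/10}$. The Fourier integral estimate has MISE $O(n^{-1}(\log n)^{1/2})$. Its advantage over a nonnegative kernel thus survives every stable choice of bandwidths.

(ii) Let $f$ be normal on $\mathbb R^d$. The best MISE has the following orders.

| Bandwidths | Dimension | Order |
|---|---|---|
| scalar | $d\le3$ | $n^{-4/(d+4)}(\log n)^{-d(4-d)/(2d+8)}$ |
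| scalar | $d=4$ | $(n\log\log n)^{-1/2}$ |
| scalar | $d\ge5$ | $n^{-4/(d+4)}$ |
| matrix | all $d$ | $n^{-4/(d+4)}(\log n)^{-d(d+2)/(2d+8)}$ |

(iii) Let $f$ be Student's density on the line with $\nu>1$ degrees of freedom. The best MISE has order $n^{-(4\nu+2)/(5\nu+1)}$. The rate $n^{-8/9}$ suggested by the square root law is attainable by a stable rule if and only if $\nu\le5/2$. Since $\Phi_f$ decreases exponentially, the Fourier integral estimate has MISE $O(n^{-1}\log n)$ and is better for every $\nu>1$.
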